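# Imbalance Transductive Node Classification: A Corrected Risk Bound with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When the classes of a graph are labeled unevenly, a risk bound should treat each class separately. Teimuri et al. (2025) state such a bound for deep graph convolutional networks. We show that their theorem is false as printed, so it cannot be proved verbatim. We then give a short proof of a corrected theorem. For ReLU-type activations one change is enough: the factor $1/\sqrt{m_i+u_i}$ becomes $2/\sqrt{\min(m_i,u_i)}$, where $m_i$ and $u_i$ count the labeled and unlabeled nodes of class $i$. Every other term is kept or improved, and the degree factor no longer grows with depth. For arbitrary Lipschitz activations we obtain the same rate with a larger constant, using the degrees near each class. Counterexamples show that the rate must change and that, for arbitrary activations, the degrees inside a class do not suffice.

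## 1 Introduction

In transductive node classification, a model sees the whole graph but only some of its labels. One class may have far fewer labels than another, and its nodes may have very different degrees. A useful guarantee should reflect both differences.

The main theorem of Teimuri et al. (2025, Theorem 4.6) addresses this for a graph convolutional network (GCN) of depth $d$. In the notation of Sections 3 and 4, it asserts that with probability at least $1-\delta$, every $h_\theta\in\mathcal H$ satisfies

$$
\begin{aligned}
R(\mathbf Z_u,h_\theta)\le\sum_{i=1}^2\Bigg[R_\gamma(\mathbf Z_{m_i},h_\theta)+\frac{u_i}{u}\Bigg(&\frac{M(1+\sqrt{2d\log2})\,\kappa_i^{d-1}}{\gamma\sqrt{m_i+u_i}}\\
&+c_0Q_i\sqrt{s_i}+\sqrt{\frac{S_iQ_i}{2}\log\frac1\delta}\Bigg)\Bigg].
\end{aligned}\tag{1}
$$

Here $M$ is a product of norm bounds, $\kappa_i$ is a degree ratio, $s_i=\min(m_i,u_i)$, and $c_0=\sqrt{32\log(4e)/3}$.

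However, the term containing $M$ tends to zero when only unlabeled nodes are added. A model that memorizes its training labels therefore violates (1). The goal has to be a simple proof of a repaired statement. We contribute the following.

- We prove the repaired bound for positively homogeneous activations. Pairing labeled with unlabeled nodes replaces the theory of transductive Rademacher complexity. Reading aggregation as a random walk removes the graph by Jensen's inequality. The only other tools are scalar contraction and the Azuma–Hoeffding inequality. The complete proof is in Appendix A.
- We cover every 1-Lipschitz activation that vanishes at zero, including tanh, by one additional argument (Appendix B).
- We disprove (1). We also show that, for general activations, its class-wise degree factor fails even after the rate is repaired (Appendix C).

## 2 Related works

**Generalization Error and Node Classification:** Rademacher bounds for GCNs appear in Lv (2021) and Esser et al. (2021). The class-wise formulation, including the decomposition of the risk by class, is due to Teimuri et al. (2025). We know of no later proof or correction of their theorem. Their argument pays a norm of the graph filter at every layer. In contrast, for homogeneous activations we use the classical similarity between that filter and a random walk matrix, and pay once.

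**Sampling without Replacement:** The derivation of (1) invokes the risk bound of El-Yaniv and Pechyony (2009). Its hardest step compares a random partition with independent three-valued variables and produces the $c_0$ term. Tolstikhin et al. (2015) avoid that term by subsampling and Jensen's inequality. We combine their device with the classical swapping of pairs. Our concentration step is Lemma 2 of El-Yaniv and Pechyony (2009), which we reprove.

**Norm-based Bounds for Deep Networks:** Removing layers inside an exponential moment, which gives the factor $\sqrt d$, is the idea of Golowich et al. (2018). Their Frobenius-norm argument assumes positive homogeneity. We apply it to iterated convex hulls of scalar functions, a viewpoint found in Bartlett and Mendelson (2002) and, with rescaled activations, in Nakhleh and Nowak (2026).

Non-homogeneous activations are studied by Vardi et al. (2022), Magen and Shamir (2023), Nakhleh and Nowak (2026), and Shamir (2026). Those bounds carry logarithmic factors, which (1) does not allow. Appendix B avoids them by sorting the sample and charging each layer for the oscillation it destroys. Shamir (2026) uses similar accounting with squared norms in a compression argument. Bartl and Mendelson (2026) obtain a different contraction principle that is uniform over Lipschitz maps.

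## 3 Preliminaries

**Notations:** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions act on vectors coordinatewise. For a list $\mathbf v=(v_1,\dots,v_s)$, put $f(\mathbf v)=(f(v_1),\dots,f(v_s))$. Let $\epsilon$ be a vector of independent uniform signs. For a class $\mathcal F$ of functions on a finite set, define

$$
\mathfrak R_s(\mathcal F)=\frac1s\max_{\mathbf v}\mathbb E\sup_{f\in\mathcal F}\langle\epsilon,f(\mathbf v)\rangle,
$$

where $\mathbf v$ ranges over lists of $s$ points, with repetitions allowed.

**Graph data samples:** Fix a simple undirected graph on $V$ with adjacency matrix $\mathbf A$, features $x_v$ and labels $y_v\in\{\pm1\}$. If the features are random, we condition on them. The two classes are $V_1$ and $V_2$.

Independently for each $i$, a uniformly random set of $m_i\ge1$ nodes of $V_i$ is labeled, and the remaining $u_i\ge1$ nodes are unlabeled. This is also the law of a uniform training set conditioned on its class counts. Put $u=u_1+u_2$ and

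$$
s_i=\min(m_i,u_i),\qquad Q_i=\frac1{m_i}+\frac1{u_i},\qquad
S_i=\frac{m_i+u_i}{(m_i+u_i-\frac12)\big(1-\frac1{2\max(m_i,u_i)}\big)}.
$$

**Graph filters:** Let $D$ be diagonal with entries $D_v=\deg(v)+1$, and let $D_{\min}=\min_vD_v$. The GCN filter is $G=D^{-1/2}(\mathbf A+I)D^{-1/2}$. As in the proofs of Teimuri et al., the network uses all node features and does not aggregate in its last layer:

$$
H_0(v)=x_v,\qquad H_l(v)=\varphi\Big(\theta_l\sum_{v'}G_{vv'}H_{l-1}(v')\Big)\quad(1\le l<d),\qquad h_\theta(v)=\theta_dH_{d-1}(v)\in\mathbb R.\tag{2}
$$

The widths are arbitrary. We use the degree ratios

$$
\kappa_i=\max_{v\in V_i}\frac{D_v}{D_{\min}},\qquad
\bar\kappa_i=\max\Big\{\frac{D_v}{D_{\min}}:\operatorname{dist}(v,V_i)\le\max(d-2,0)\Big\}.
$$

**True and empirical risks:** For $\gamma>0$, the margin loss is $\ell_\gamma(t,y)=\min\{1,\max\{0,1-ty/\gamma\}\}$. Its average over the labeled nodes of $V_i$ is $R_\gamma(\mathbf Z_{m_i},h_\theta)$. The true risk $R(\mathbf Z_u,h_\theta)$ is the fraction of unlabeled nodes that are misclassified. All our results also hold if this is replaced by their average margin loss.

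**Standard inequalities:** Appendix A uses the following two facts.

- *Contraction* (Ledoux and Talagrand, 1991, Eq. (4.20)). Let $T\subset\mathbb R^s$ be bounded, let each $\psi_j$ be $L$-Lipschitz with $\psi_j(0)=0$, and let $\Phi$ be convex and increasing. Then
$$\mathbb E\,\Phi\Big(\sup_{t\in T}\sum_j\epsilon_j\psi_j(t_j)\Big)\le\mathbb E\,\Phi\Big(L\sup_{t\in T}\langle\epsilon,t\rangle\Big).$$
When $\Phi$ is the identity, the condition $\psi_j(0)=0$ can be dropped.
- *Azuma–Hoeffding* (McDiarmid, 1989). Suppose the $k$-th increment of a Doob martingale from $\mathbb EW$ to $W$ lies, given the past, in an interval of length $r_k$. Then $\mathbb Ee^{\lambda(W-\mathbb EW)}\le\exp(\lambda^2\sum_kr_k^2/8)$.

## 4 The Generalization Error under Class Imbalance

We state the results here and prove them in the appendices. The assumptions are those of Teimuri et al.

**Assumption 4.1** (Features). $\|x_v\|\le B_f$ for all $v\in V$.

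**Assumption 4.2** (Parameters). $\|\theta_j\|_F\le U_F(j)$ for $1\le j\le d$.

**Assumption 4.3** (Activation). $\varphi$ is 1-Lipschitz and $\varphi(0)=0$.

Let $\mathcal H$ be the resulting class of networks. Put $M=B_f\prod_{j=1}^dU_F(j)$, which we may assume is positive. Let $\mathcal L_i$ be the class of losses $v\mapsto\ell_\gamma(h_\theta(v),y_v)$ on $V_i$. The first step deals with the random split.

**Proposition 4.4.** *For $\delta\in(0,1)$, with probability at least $1-\delta$, every $h_\theta\in\mathcal H$ satisfies*

$$
R(\mathbf Z_u,h_\theta)\le\sum_{i=1}^2\frac{u_i}{u}\Bigg(R_\gamma(\mathbf Z_{m_i},h_\theta)+2\mathfrak R_{s_i}(\mathcal L_i)+\sqrt{\frac{S_iQ_i}{2}\log\frac1\delta}\Bigg).
$$

The second step deals with the network. Call $\varphi$ *positively homogeneous* if $\varphi(bt)=b\varphi(t)$ for all $b>0$, as holds for ReLU and leaky ReLU.

**Proposition 4.5.** *Under Assumptions 4.1–4.3, $\mathfrak R_s(\mathcal L_i)\le M\Gamma_i/(\gamma\sqrt s)$ for every $s\ge1$, where one may take*

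*(a) $\Gamma_i=\big(1+\sqrt{2(d-1)\log2}\big)\,\kappa_i^{\min(1/2,\,d-1)}$ if $\varphi$ is positively homogeneous;*

*(b) $\Gamma_i=18\sqrt d\;\bar\kappa_i^{(d-1)/2}$ for any $\varphi$.*

Together they give the corrected theorem.

**Theorem 4.6.** *Under Assumptions 4.1–4.3, with $\Gamma_i$ as above and with probability at least $1-\delta$, every $h_\theta\in\mathcal H$ satisfies*

$$
R(\mathbf Z_u,h_\theta)\le\sum_{i=1}^2\frac{u_i}{u}\Bigg(R_\gamma(\mathbf Z_{m_i},h_\theta)+\frac{2M\Gamma_i}{\gamma\sqrt{\min(m_i,u_i)}}+\sqrt{\frac{S_iQ_i}{2}\log\frac1\delta}\Bigg).
$$

The next result explains why the statement must differ from (1).

**Proposition 4.7.** *Fix $\delta\in(0,1)$.*

*(i) For every depth $d$, there is an instance with ReLU activation in which (1) fails for every training set.*

*(ii) There is an activation satisfying Assumption 4.3 with the following property. For every constant $C$, there is an instance of depth 3 in which (1) fails for every training set, even with $C/\sqrt{s_i}$ in place of $1/\sqrt{m_i+u_i}$.*

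**Convergence rate discussion:** The rate in (1) comes from a lost square root. The original proof uses variables equal to each of $\pm1$ with probability $p=m_iu_i/(m_i+u_i)^2$, and to zero otherwise. Their standard deviation is $\sqrt{2p}$, but it enters the calculation as $2p$. With the correct value, that step gives the rate $\sqrt{2Q_i}$. Our rate $2/\sqrt{s_i}$ equals this when $m_i=u_i$ and is always within a factor $\sqrt2$ of it. Appendix C shows that the order $s_i^{-1/2}$ cannot be improved in general.

**Maximum and Minimum Degrees:** Part (a) implies (1) after the single replacement of $1/\sqrt{m_i+u_i}$ by $2/\sqrt{s_i}$. It also removes the $c_0$ term, weights the empirical risks by $u_i/u$, and lowers $\kappa_i^{d-1}$ to $\sqrt{\kappa_i}$ for $d\ge2$. In particular, for homogeneous activations, (1) holds exactly as printed whenever $d\ge2$ and $4(m_i+u_i)\le s_i\kappa_i^{2d-3}$ for both classes.

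Part (b) implies (1) with the rate $31/\sqrt{s_i}$ whenever $\bar\kappa_i\le\kappa_i^2$ for both classes. This condition always holds for $d\le2$. By Proposition 4.7(ii), some condition is needed already for $d=3$.

## 5 Conclusion and Future Works

The printed bound is false, but its qualitative message survives: when labels are scarce, each class contributes an error of order $m_i^{-1/2}$. For ReLU networks, the corrected bound follows from a pairing argument and a short recursion over the layers.

We have not optimized the constant 18. The activation in Proposition 4.7(ii) oscillates at many scales, and we leave open whether tanh admits a purely class-wise degree factor at every depth.

# Appendix

## A Proofs and details of Section 4

### A.1 The random split

**Proof of Proposition 4.4.** Fix a class and drop its index. Put $n=m+u$ and $t=\max(m,u)=n-s$. Let $\Delta$ be the supremum over $f\in\mathcal L$ of the unlabeled average of $f$ minus its labeled average.

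*Mean.* Draw $a_1,\dots,a_s$ from the unlabeled nodes and $b_1,\dots,b_s$ from the labeled nodes, uniformly without replacement. Given the split, the two sample averages are unbiased. Unconditionally, the $2s$ nodes form a uniform list of distinct nodes, so swapping any $a_j$ with $b_j$ preserves their law. Jensen's inequality therefore gives

$$
\mathbb E\Delta\le\frac1s\mathbb E\sup_f\sum_j\big(f(a_j)-f(b_j)\big)
=\frac1s\mathbb E\sup_f\sum_j\epsilon_j\big(f(a_j)-f(b_j)\big)\le2\mathfrak R_s(\mathcal L).
$$

*Concentration.* Exchanging a labeled node with an unlabeled one changes $\Delta$ by at most $Q$. Reveal the $s$ nodes on the smaller side of the split in random order.

Let $v,v'$ be two candidates for the $k$-th node. Transposing them maps the continuations after $v$ bijectively to those after $v'$. This changes the split only if $v'$ is never drawn, which has probability $t/(n-k)$. So the $k$-th martingale increment lies in an interval of length $r_k=Qt/(n-k)$. Since $j^{-2}\le(j-\frac12)^{-1}-(j+\frac12)^{-1}$ and $Qst=n$,

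$$
\sum_{k=1}^sr_k^2=Q^2t^2\sum_{j=t}^{n-1}\frac1{j^2}\le\frac{Q^2t^2s}{(t-\frac12)(n-\frac12)}=SQ.
$$

Hence $\mathbb Ee^{\lambda(\Delta-\mathbb E\Delta)}\le e^{\lambda^2SQ/8}$.

Now restore the indices and put $w_i=u_i/(u_1+u_2)$. The two splits are independent. By Chernoff's bound, with probability at least $1-\delta$,

$$
\sum_iw_i(\Delta_i-\mathbb E\Delta_i)\le\sqrt{\sum_iw_i^2\frac{S_iQ_i}{2}\log\frac1\delta}\le\sum_iw_i\sqrt{\frac{S_iQ_i}{2}\log\frac1\delta}.
$$

The claim follows because $R(\mathbf Z_u,h_\theta)\le\sum_iw_i\big(R_\gamma(\mathbf Z_{m_i},h_\theta)+\Delta_i\big)$. ∎

### A.2 The network

Let $P$ be a stochastic matrix on a finite set, and let $z_v$ be vectors with $\|z_v\|\le1$. For $b>0$, the function $\varphi_b(t)=\varphi(bt)/b$ is 1-Lipschitz and vanishes at zero. Define

$$
\mathcal F_0=\{v\mapsto\langle\omega,z_v\rangle:\|\omega\|\le1\},\qquad
\mathcal F_l=\operatorname{conv}\{\pm\varphi_b(Pf):b>0,\ f\in\mathcal F_{l-1}\}.
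$$

These classes are convex and symmetric, and their members are bounded by 1 in absolute value.

**Lemma A.1** (Reduction to scalar functions). *Let $\rho,B>0$. Under Assumption 4.2, the network (2) with filter $\rho P$ and features $Bz_v$ has its output in $B\rho^{d-1}\prod_{j=1}^dU_F(j)\cdot\mathcal F_{d-1}$.*

*Proof.* Put $M_l=B\rho^l\prod_{j\le l}U_F(j)$. We show by induction that $\langle\omega,H_l(\cdot)\rangle\in\|\omega\|M_l\mathcal F_l$ for every $\omega$. The case $l=0$ is the definition.

Let $b_k$ be $\rho M_{l-1}$ times the norm of the $k$-th row of $\theta_l$. By induction, the $k$-th coordinate of $H_l$ is $\varphi(b_kPf_k)$ for some $f_k\in\mathcal F_{l-1}$. Thus

$$
\langle\omega,H_l\rangle=\sum_{k:\,b_k>0}\omega_kb_k\,\varphi_{b_k}(Pf_k),
$$

and $\sum_k|\omega_k|b_k\le\|\omega\|M_l$ by Cauchy–Schwarz. Finally, take $l=d-1$ and $\omega=\theta_d^\top$. ∎

The graph is handled by one identity. Given a list $\mathbf v$, let $\mathbf v'$ be obtained by moving each entry one step of the Markov chain $P$, independently of all other randomness. Then, for every $f$,

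$$
(Pf)(\mathbf v)=\mathbb E_{\mathbf v'}f(\mathbf v').\tag{3}
$$

**Proof of Proposition 4.5(a).** Here $\varphi_b=\varphi$ for all $b$. For $\lambda>0$, put

$$
A_l=\max_{\mathbf v}\mathbb E\sup_{f\in\mathcal F_l}e^{\lambda\langle\epsilon,f(\mathbf v)\rangle}.
$$

Taking a convex hull does not change the supremum of a convex function. So for every $\mathbf v$,

$$
\mathbb E\sup_{f\in\mathcal F_l}e^{\lambda\langle\epsilon,f(\mathbf v)\rangle}
\le2\,\mathbb E\sup_{f\in\mathcal F_{l-1}}e^{\lambda\langle\epsilon,\varphi(Pf)(\mathbf v)\rangle}
\le2\,\mathbb E\sup_{f\in\mathcal F_{l-1}}e^{\lambda\langle\epsilon,(Pf)(\mathbf v)\rangle}
\le2A_{l-1}.
$$

The first step sums over the two signs. The second is contraction. The third is (3) with Jensen's inequality.

For $l=0$, the supremum of $\langle\epsilon,f(\mathbf v)\rangle$ is $\|\sum_j\epsilon_jz_{v_j}\|$. This has second moment at most $s$, and it changes by at most 2 when one sign is flipped. Azuma–Hoeffding gives $A_0\le e^{\lambda\sqrt s+\lambda^2s/2}$. Since $s\,\mathfrak R_s(\mathcal F_{d-1})\le\lambda^{-1}\log A_{d-1}$ by Jensen's inequality,

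$$
s\,\mathfrak R_s(\mathcal F_{d-1})\le\inf_{\lambda>0}\Big(\frac{(d-1)\log2}{\lambda}+\sqrt s+\frac{\lambda s}2\Big)=\sqrt s\,\big(1+\sqrt{2(d-1)\log2}\big).\tag{4}
$$

Now take $P=D^{-1}(\mathbf A+I)=D^{-1/2}GD^{1/2}$, which is stochastic. By homogeneity, the vectors $H_l(v)/\sqrt{D_v}$ satisfy (2) with filter $P$ and features $x_v/\sqrt{D_v}$. Lemma A.1 with $\rho=1$ and $B=B_f/\sqrt{D_{\min}}$ gives

$$
h_\theta(v)=M\sqrt{D_v/D_{\min}}\;f(v)\qquad\text{for some }f\in\mathcal F_{d-1}.
$$

So the loss at $v\in V_i$ is an $(M\sqrt{\kappa_i}/\gamma)$-Lipschitz function of $f(v)$. Contraction and (4) prove the claim for $d\ge2$. For $d=1$, take $z_v=x_v/B_f$ instead. Then $h_\theta\in M\mathcal F_0$, and no degree factor appears. ∎

**Proof of Theorem 4.6.** Insert Proposition 4.5 with $s=s_i$ into Proposition 4.4. ∎

## B General activations

Without homogeneity, each layer can choose among infinitely many functions $\varphi_b$, so summing over two signs no longer suffices. We use two more classical facts.

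- *Sudakov–Fernique* (Vitale, 2000; Chatterjee, 2005). Suppose finite Gaussian families satisfy $\mathbb EX_t=\mathbb EY_t$ and $\mathbb E(X_t-X_{t'})^2\le\mathbb E(Y_t-Y_{t'})^2$ for all $t,t'$. Then $\mathbb E\max_tX_t\le\mathbb E\max_tY_t$. The families below are affine in finitely many Gaussian variables, with bounded coefficients, so the inequality extends to them by approximation.
- *Lévy's inequality.* The partial sums $T_0=0,T_1,\dots,T_s$ of independent standard Gaussians satisfy $\mathbb P(\max_kT_k>r)\le2\mathbb P(T_s>r)$ for $r\ge0$. Hence $\mathbb E(\max_kT_k)^2\le s$.

**Proof of Proposition 4.5(b).** For $d=1$ there is no activation and part (a) applies. Let $d\ge2$.

*Step 1: A stochastic filter.* The outputs on $V_i$ use only the rows of $G$ at nodes within distance $d-2$ of $V_i$. Set the other rows to zero. Each remaining row $v$ has $D_v$ nonzero entries, each at most $(D_vD_{\min})^{-1/2}$, so its sum is at most $\rho=\sqrt{\bar\kappa_i}$.

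Divide the matrix by $\rho$ and send the missing mass of each row to a new absorbing node $\partial$ with feature zero. This gives a stochastic matrix $P$. All hidden vectors vanish at $\partial$, so the filter $\rho P$ produces the original outputs on $V_i$. By Lemma A.1 with $B=B_f$, these are restrictions of functions in $M\mathcal F_{d-1}$. By contraction, it suffices to prove

$$
\mathfrak R_s(\mathcal F_{d-1})\le18\sqrt{d/s}.
$$

Every $f\in\mathcal F_l$ vanishes at $\partial$. Write $\operatorname{osc}f=\max f-\min f$, taken over $V\cup\{\partial\}$. For $\mu>0$ and a standard Gaussian vector $\xi\in\mathbb R^s$, put

$$
\Psi_l=\max_{\mathbf v}\mathbb E\sup_{f\in\mathcal F_l}\big[\langle\xi,f(\mathbf v)\rangle+\mu\operatorname{osc}f\big].
$$

Then $\Psi_0\le\sqrt s+2\mu$. Steps 2–4 show that

$$
\Psi_l\le\Psi_{l-1}+25s/\mu.\tag{5}
$$

*Step 2: Splitting the activation.* The bracket defining $\Psi_l$ is convex in $f$. So it is enough to consider functions $g(Pf)$, where $f\in\mathcal F_{l-1}$ and $g$ is 1-Lipschitz with $g(0)=0$. Write

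$$
p(t)=\frac{t+g(t)}2,\qquad q(t)=\frac{t-g(t)}2.
$$

Both functions are nondecreasing, so $\operatorname{osc}p(Pf)+\operatorname{osc}q(Pf)=\operatorname{osc}Pf$. Replacing $(g,f)$ by $(g(-\,\cdot),-f)$ preserves $g(Pf)$ and exchanges these two oscillations. We may therefore restrict to pairs $(g,f)$ for which

$$
\tau^2:=\operatorname{osc}q(Pf)\le\operatorname{osc}p(Pf),\qquad\tau\ge0.
$$

Over any interval, the increment of $g=p-q$ is a difference of two nonnegative increments. Thus

$$
\operatorname{osc}g(Pf)\le\operatorname{osc}p(Pf)=\operatorname{osc}Pf-\tau^2\le\operatorname{osc}f-\tau^2.\tag{6}
$$

*Step 3: Sorting.* Fix $\mathbf v$. Let $a=(Pf)(\mathbf v)$, and let $a^*$ be $a$ sorted in increasing order. Put $\alpha=p(a^*)$ and $\beta=q(a^*)/\tau^2$, with $\beta=0$ if $\tau=0$. Since $q(Pf)$ vanishes at $\partial$, we have $|q(Pf)|\le\tau^2$. So $\alpha$ and $\beta$ are nondecreasing vectors in $[-1,1]^s$, and $q(a^*)=\tau^2\beta$.

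Mark the quantities of a second pair by tildes. Then

$$
\begin{aligned}
\|g(a)-\tilde g(\tilde a)\|^2-\|a-\tilde a\|^2
&=-4\langle p(a)-\tilde p(\tilde a),\,q(a)-\tilde q(\tilde a)\rangle\\
&\le-4\langle\alpha-\tilde\alpha,\,\tau^2\beta-\tilde\tau^2\tilde\beta\rangle.
\end{aligned}
$$

To see the inequality, expand the inner product. Sorting preserves $\langle p(a),q(a)\rangle$ and $\langle\tilde p(\tilde a),\tilde q(\tilde a)\rangle$. By the rearrangement inequality, it can only increase the two mixed inner products.

Assume by symmetry that $\eta=\tau-\tilde\tau\ge0$. Put $J=\tau\alpha-\tilde\tau\tilde\alpha$ and $J'=\tau\beta-\tilde\tau\tilde\beta$. We have

$$
\tau(\alpha-\tilde\alpha)=J-\eta\tilde\alpha,\qquad \tau^2\beta-\tilde\tau^2\tilde\beta=\tau J'+\eta\tilde\tau\tilde\beta.
$$

Hence, in each coordinate,

$$
|\alpha_j-\tilde\alpha_j|\,|\tau^2\beta_j-\tilde\tau^2\tilde\beta_j|\le(|J_j|+\eta)(|J'_j|+\eta)\le J_j^2+J_j'^2+2\eta^2.
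$$

Summing over $j$ gives

$$
\|g(a)-\tilde g(\tilde a)\|^2\le\|a-\tilde a\|^2+4\|J\|^2+4\|J'\|^2+8s\eta^2.\tag{7}
$$

*Step 4: Comparison.* Take further independent standard Gaussians $\xi',\xi''\in\mathbb R^s$ and $\zeta\in\mathbb R$. Define

$$
\begin{aligned}
X_{g,f}&=\langle\xi,g(a)\rangle+\mu(\operatorname{osc}f-\tau^2),\\
Y_{g,f}&=\langle\xi,a\rangle+2\tau\big(\langle\xi',\alpha\rangle+\langle\xi'',\beta\rangle+\sqrt{2s}\,\zeta\big)+\mu(\operatorname{osc}f-\tau^2).
\end{aligned}
$$

Their means agree, and the two sides of (7) are the variances of their increments. So $\mathbb E\sup X\le\mathbb E\sup Y$.

Every nondecreasing vector in $[-1,1]^s$ is a convex combination of vectors $(-1,\dots,-1,1,\dots,1)$. Therefore

$$
\langle\xi',\alpha\rangle\le\max_{0\le k\le s}\sum_{j\le k}(-\xi'_j)+\max_{0\le k\le s}\sum_{j>k}\xi'_j,
$$

and likewise for $\langle\xi'',\beta\rangle$. Let $W$ be the sum of these four maxima and $\sqrt{2s}\max(\zeta,0)$. Each of the five terms has second moment at most $s$, the first four by Lévy's inequality. So $\mathbb EW^2\le25s$. Since $2\tau W-\mu\tau^2\le W^2/\mu$,

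$$
\mathbb E\sup Y\le\mathbb E\sup_{f\in\mathcal F_{l-1}}\big[\langle\xi,(Pf)(\mathbf v)\rangle+\mu\operatorname{osc}f\big]+\frac{25s}\mu\le\Psi_{l-1}+\frac{25s}\mu.
$$

The last step is (3) with Jensen's inequality. By (6), $\Psi_l\le\max_{\mathbf v}\mathbb E\sup X$, which proves (5).

*Step 5: Summing over layers.* Iterate (5) with $\mu=5\sqrt{s(d-1)/2}$ and apply Cauchy–Schwarz:

$$
\Psi_{d-1}\le\sqrt s\,\big(1+10\sqrt{2(d-1)}\big)\le\sqrt{201\,ds}.
$$

Write $\xi_j=\epsilon_j|\xi_j|$ and apply Jensen's inequality to the $|\xi_j|$. This gives $s\,\mathfrak R_s(\mathcal F_{d-1})\le\sqrt{\pi/2}\,\Psi_{d-1}\le18\sqrt{ds}$. ∎

## C Counterexamples

**Proof of Proposition 4.7(i).** Take a graph with no edges, so that $G=I$ and $\kappa_i=1$. Let $m_1=m_2=m$, $K=8m$ and $\gamma=B_f=1$. For each type $k\in\{1,\dots,K\}$ and each $y=\pm1$, create $L$ nodes with label $y$ and feature $ye_k\in\mathbb R^K$. Then $m_i+u_i=KL$.

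Given any training set, put $\omega_k=1$ if some node of type $k$ is labeled, and $\omega_k=-1$ otherwise. The function $h(v)=\langle\omega,x_v\rangle$ has zero margin loss on the labeled nodes. It misclassifies every node of at least $6m$ of the $8m$ types, so its true risk is at least $3/4$.

For $d=1$, $h$ is a network with $M=\sqrt K$. For $d\ge2$, give $\theta_1$ the rows $\omega$ and $-\omega$, use $2\times2$ identity matrices in the middle layers, and take $\theta_d=(1,-1)$. This ReLU network computes $h$ with $M=2^{d/2}\sqrt K$. The norm bounds do not depend on the training set.

The right side of (1) is therefore $O_d(L^{-1/2})+O_\delta(m^{-1/2})$, which is below $3/4$ for large $L$ and $m$. ∎

For example, with $d=1$, $m=L=10^4$ and $\delta=0.01$, the right side of (1) is below $0.1$. The construction also works with i.i.d. features uniform on $\{\pm e_k\}$ and labeled by their sign, because the type frequencies converge as the graph grows. Finally, $M=O_d(\sqrt m)$ for every $L$. So any valid replacement for $1/\sqrt{m_i+u_i}$ must be at least of order $m^{-1/2}$ here, however many unlabeled nodes there are.

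**Proof of Proposition 4.7(ii).**

*The activation.* Let $I_k=[0.4\cdot10^k,\,0.6\cdot10^k]$ for $k\ge0$. Enumerate all finite sign sequences $\sigma=(\sigma_0,\dots,\sigma_K)$ with $\sigma_0=-1$. For each in turn, choose $b_\sigma$ to be the reciprocal of a large integer. We can arrange that, among the intervals $b_\sigma I_k$ ($0\le k\le K$) and $[1/20,\infty)$, points of different intervals differ by a factor of at least 3.

Set $\varphi(t)=\sigma_kt/2$ on $b_\sigma I_k$ and $\varphi(t)=t/2$ on $[1/20,\infty)$. Interpolate linearly across the gaps and extend to an odd function. On a gap $(t',t)$, the slope has absolute value at most $(t+t')/(2(t-t'))\le1$. So Assumption 4.3 holds.

*The graph.* Let $K=4m$. For $1\le k\le K$, a star of type $k$ has $r^2/2-1$ leaves, where $r=10^k$. Let $L$ be a common multiple of these leaf counts. Take disjoint stars so that each type has $L$ leaves in total.

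The leaves form $V_1$ and have label $+1$, so $\kappa_1=1$. The centers form $V_2$ and have label $-1$. Every feature is the scalar 1. Take $m_1=m$, $u_2=1$, $\gamma=1/40$ and $B_f=U_F(j)=1$.

In a star of type $k$, the entries of $G$ are $1/r$ on edges, $1/2$ on the diagonal at leaves, and $2/r^2$ on the diagonal at the center. Hence $G\mathbf 1$ equals $1/2+1/r\in I_0$ at a leaf and $r/2-1/r+2/r^2\in I_k$ at the center.

*The network.* Given any training set, put $\sigma_k=1$ if some leaf of type $k$ is labeled, and $\sigma_k=-1$ otherwise. Let $b=b_\sigma$. Take $\theta_1$ to be a column of $b^{-2}$ entries equal to $b$, padded with zeros to a width that depends only on $K$. Take $\theta_2=\theta_1^\top$ and $\theta_3=1$. All three norms equal 1, and

$$
h_\theta=\varphi(Gf),\qquad f=\varphi_b(G\mathbf 1).
$$

We have $f\in[-0.3,-0.2]$ at leaves and $\sigma_kf/r\in[0.2,0.3]$ at centers of type $k$. It follows that

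- $Gf\ge0.2-0.15=1/20$ at leaves with $\sigma_k=1$;
- $Gf\le-0.3$ at leaves with $\sigma_k=-1$;
- $Gf\le-0.2(r/2-1/r)+0.6/r\le-0.9$ at every center.

So both empirical margin risks vanish. At least $3mL$ of the $u\le4mL$ unlabeled nodes are misclassified, so the true risk is at least $3/4$.

Now consider (1) with the rate $C/\sqrt{s_i}$. The contribution of class 1 is $O_{C,\delta}(m^{-1/2})$, uniformly in $L$. For fixed $m$, the contribution of class 2 is $1/u$ times a quantity that stays bounded as $L\to\infty$. Choosing first $m$ and then $L$ large makes the total smaller than $3/4$. ∎
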